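\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\p}{\partial}

\title{Disconnection by Redundancy:\\ Two Multi-Affine Equations with Exponentially Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Perrucci proved that a real hypersurface defined by a multi-affine polynomial of degree $d$ has at most $2^{d-1}$ connected components, in any number $n$ of variables. They showed that no bound independent of $n$ exists for three multi-affine equations and asked whether one exists for two. We answer this question for every pair of degrees: a bound exists if and only if the two degrees sum to at most four, and otherwise the number of components can be exponential in $n$. For degrees $1$ and $d\ge4$, the exponential growth rate equals that of arbitrary hypersurfaces of degree $d$. The construction adapts the redundant parametrization with weight decay that Ziyin and Wang use for $L_1$ penalties. We also show that, for a single multi-affine cubic, (1) the first Betti number of the zero set can be exponential, and (2) deciding whether the zero set is connected is NP-hard.
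\end{abstract}

\section{Introduction}

Many arguments in geometry and complexity theory rest on a bound for the number of connected components of a real algebraic set. For equations of degree at most $d$ in $n$ variables, the classical bound is $d(2d-1)^{n-1}$ \cite{milnor}, and in general an exponential dependence on $n$ is unavoidable.

Multi-affine polynomials, which have degree at most one in each variable, behave differently. They include determinants, elementary symmetric polynomials, and basis generating polynomials of matroids. Basu and Perrucci \cite{bp} proved that the zero set of one such polynomial has at most $2^{d-1}$ components, and that three such polynomials admit no bound independent of $n$. They posed the remaining case as an open problem:
\begin{quote}
Is the number of components of the common real zero set of \emph{two} multi-affine polynomials of degree at most $d$ bounded independently of $n$?
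\end{quote}
The usual way to produce many components is to take a sum of squares with many zeros. Multi-affine polynomials contain no squares of variables, so this is not directly available.

Our main contribution is a negative answer, together with the exact range of degrees in which a bound does exist. We replace each variable by several redundant copies, which makes any polynomial multi-affine, and we keep the copies balanced with a quadratic penalty. The penalty is not multi-affine, but it agrees with a multi-affine polynomial on a hyperplane. One equation therefore pays for the whole penalty, and the other is free to imitate an arbitrary polynomial.

\section{Related Works}

\textbf{Multi-Affine Sets}. The closest work is \cite{bp}. Besides the results above, it gives multi-affine quartic hypersurfaces whose intersections with a ball have Betti numbers $b_0+\dots+b_5$ exponential in $n$. It also raises the problem of computing the number of components of a multi-affine hypersurface efficiently, given that this number is small. We know of no later solution of this problem or of the two-equation problem.

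\textbf{Redundant Parametrization}. Ziyin and Wang \cite{spred}, extending \cite{hoff,poon}, write a parameter as a product $U\odot W$ and add weight decay. They prove that the local minima are balanced, $|U_i|=|W_i|$, and correspond to those of the $L_1$-penalized objective, even for a nonconvex loss. We borrow this mechanism. They use it to remove absolute values from an objective, and we use it to remove powers. Our redundant form is the classical polarization of a polynomial \cite{cosw}. A more economical version uses a known spanning property of products of linear forms \cite{ghm}, which we reprove.

\textbf{Cubics on the Sphere}. The exponential bound for a quadric and a cubic uses the count of critical points of random cubic forms by Auffinger, Ben Arous and \v{C}ern\'y \cite{abc}. Our hardness proof starts from the clique cubic of Nesterov \cite{nesterov}. Saunderson \cite{saunderson} used that cubic to show that hyperbolicity is hard to test, and Chin \cite{chin} proved the same for real stability. Our addition is the passage to connectedness of a multi-affine hypersurface.

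\section{Construction and Theory}

We first describe the reparametrization and then state what it implies for each pair of degrees. Proofs are collected in Appendix~\ref{app}.

\subsection{Zero Set of the Redundant Parametrization}

We write $Z(\cdot)$ for the common real zero set and $b_i$ for the $i$-th Betti number, so that $b_0$ counts components. For $1\le d_1\le d_2$, define
\[
\beta_n(d_1,d_2)=\max\{b_0(Z(P,Q)) : P,Q\in\R[x_1,\dots,x_n]\text{ multi-affine},\ \deg P\le d_1,\ \deg Q\le d_2\}.
\]
Let $h_d(n)$ be the maximum of $b_0(Z(f))$ over \emph{all} polynomials $f$ of degree at most $d$ in $n$ variables. Both quantities are nondecreasing in $n$ and in the degrees.

Let $F$ be multi-affine in $u_1,\dots,u_N$, and let $R$ be a quadratic form in which $u_j^2$ has coefficient $c_j$. With one more variable $t$, put
\begin{equation}\label{eq:pair}
P=t+\sum_j u_j,\qquad Q=F+\kappa\Big(R-P\sum_j c_ju_j\Big).
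\end{equation}
The squares in $Q$ cancel, so both polynomials are multi-affine. Forgetting $t$ gives a homeomorphism
\begin{equation}\label{eq:homeo}
Z(P,Q)\cong Z(F+\kappa R).
\end{equation}
Thus, a multi-affine loss with any quadratic penalty can be expressed by two multi-affine equations.

Now let $f(x_1,\dots,x_m)$ have degree at most $d$, where $d\ge2$. Give $x_i$ the copies $u_{i1},\dots,u_{id}$. The \emph{polarization} $\Pi_d f$ is obtained by replacing $x_i^k$ in each monomial by $\sigma_k(u_{i1},\dots,u_{id})/\binom dk$, where $\sigma_k$ is the elementary symmetric polynomial. It is multi-affine and has the same degree as $f$. We use the linear coordinates
\begin{equation}\label{eq:coord}
u_{ij}=x_i+v_{ij},\qquad \sum_j v_{ij}=0,
\end{equation}
and call $u$ \emph{balanced} if $v=0$. At a balanced point, $\Pi_df(u)=f(x)$.

\begin{theorem}\label{thm:lift}
Let $f\ge0$ have degree at most $d$, and let $B\subset\R^{md}$ be a ball. For all sufficiently large $\kappa$, a point $u\in B$ is a zero of $\Pi_df+\kappa\|v\|^2$ if and only if (a) $u$ is balanced and (b) $f(x)=0$. Consequently, every compact real algebraic set is homeomorphic to a union of connected components of some $Z(P,Q)$, with $P,Q$ multi-affine, $\deg P=1$ and $\deg Q\le4$.
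\end{theorem}

This already answers the question of Basu and Perrucci, since the compact set may be any finite set. However, it multiplies the number of variables by $d$, which loses much of the exponent. The next theorem shows that adding $d$ variables in total is enough.

\begin{theorem}\label{thm:rate}
For $d\ge4$ and $n>d$,
\[
\max\Big\{\lfloor d/2\rfloor^{\,n-d},\ \frac{h_d(n-d)}{4n}\Big\}\ \le\ \beta_n(1,d)\ \le\ h_d(n).
\]
In particular, $\limsup_n\beta_n(1,d)^{1/n}=\limsup_n h_d(n)^{1/n}$.
\end{theorem}

In other words, after a single hyperplane section, multi-affinity gives no exponential saving over arbitrary polynomials.

The theorem leaves out degrees below four. There, a linear $P$ cannot work, because a cubic hypersurface has boundedly many components. We need a quadratic $P$ that supplies the penalty and imposes a nonlinear constraint at the same time. Call a compact set $K\subset\R^m$ a \emph{well} of a continuous function $f$ if $f>0$ on $\p K$ and $f\le0$ somewhere in $K$.

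\begin{theorem}\label{thm:cubic}
Let $f(y)=C(y,q(y))$ for $y\in\R^m$, where $C$ and $q$ are arbitrary real polynomials with $\deg C\le3$ and $\deg q\le2$. If $f$ has $r$ disjoint wells, then $\beta_{3m+3}(2,3)\ge r$. Moreover, $\beta_{3N}(2,3)\ge e^{0.013N}$ for all sufficiently large $N$.
\end{theorem}

In all the remaining degrees a dimension-free bound holds, which completes the classification.

\begin{theorem}\label{thm:main}
If $d_1+d_2\le4$, then $\beta_n(d_1,d_2)\le48$ for every $n$. If $d_1+d_2\ge5$, then $\beta_n(d_1,d_2)\ge e^{n/250}$ for all sufficiently large $n$.
\end{theorem}

\subsection{Examples}

The following two instances can be checked by hand.

\textbf{Example 1} (a hyperplane and a quartic). Let $u=(u_1,\dots,u_m)$ with blocks $u_i\in\R^4$, and let
\[
F(u)=\sum_{i=1}^m\big(\sigma_4(u_i)-\sigma_2(u_i)+1\big).
\]
Suppose each block equals $\pm(1,1,1,1)$. Then $F+\|u\|^2$ has value $0$, gradient $0$ and Hessian $2I$, so such a point is an isolated zero. By Eq.~\eqref{eq:homeo}, the multi-affine equations
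\[
t+\sigma_1(u)=0,\qquad F(u)-t\,\sigma_1(u)-2\sigma_2(u)=0
\]
have at least $2^m$ isolated solutions in $\R^{4m+1}$. The penalty here is ordinary weight decay.

\textbf{Example 2} (a quadric and a cubic). For $x\in\R^k$ and $w=(w_{ij})_{i<j}$, put $q=\|x\|^2$. Then
\[
\sum_i(x_i^2-1)^2+2\sum_{i<j}(w_{ij}-x_ix_j)^2=q^2-2q+k+2\sum_{i<j}(w_{ij}^2-2w_{ij}x_ix_j).
\]
The left side has $2^k$ isolated zeros, and the right side has the form required by Theorem~\ref{thm:cubic}. Hence $\beta_n(2,3)\ge2^k$ for $n=3\binom{k+1}2+3$. Random cubics are needed only to improve this to a bound exponential in $n$.

\section{Applications}

We now return to a single multi-affine equation.

\subsection{The First Betti Number}

A pair $(P,Q)$ gives the multi-affine hypersurface $sP+Q=0$, where $s$ is a new variable. For our pairs, components of $Z(P,Q)$ produce independent loops in this hypersurface.

\begin{theorem}\label{thm:betti}
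For all sufficiently large $n$, some multi-affine cubic $G$ in $n$ variables has $b_1(Z(G))\ge e^{n/250}$. For $d\ge4$ and $n\ge d+2$, some multi-affine $G$ of degree at most $d$ in $n$ variables has $b_1(Z(G))\ge\lfloor d/2\rfloor^{\,n-d-1}-1$.
\end{theorem}

Compared with the exponential example in \cite{bp}, no ball is needed, the degree drops from four to three, and $b_0+\dots+b_5$ is replaced by $b_1$. Neither the index nor the degree can be lowered: $b_0\le2^{d-1}$, and a nonempty quadric has the homotopy type of a point or a sphere.

\subsection{Computing the Number of Components}

A multi-affine cubic hypersurface has at most four components, so one might hope to count them quickly. The following theorem rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
It is NP-hard to decide whether the real zero set of a given multi-affine cubic with rational coefficients is connected.
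\end{theorem}

Degree three is again the threshold, since the components of a quadric can be counted by completing squares.

\section{Discussion}

We have determined the pairs of degrees for which two multi-affine equations admit a dimension-free bound on the number of components. The same construction shows that the bound for one equation extends neither to the first Betti number nor, unless $\mathrm P=\mathrm{NP}$, to a polynomial-time counting algorithm. We have not optimized the constants $48$ and $1/250$. Theorem~\ref{thm:rate} identifies the growth rate of $\beta_n(1,d)$ with that of $h_d(n)$ but does not evaluate it. Evaluating it is a higher-dimensional form of Hilbert's sixteenth problem.

\appendix
\section{Proof}\label{app}

\subsection{Proof of Theorem~\ref{thm:lift}}

By symmetry, the partial derivatives of $\Pi_df$ with respect to $u_{i1},\dots,u_{id}$ agree at every balanced point. Since $\sum_jv_{ij}=0$, the polynomial $\Pi_df(u)-f(x)$ has no terms of degree $0$ or $1$ in $v$. Its absolute value on $B$ is therefore at most $M\|v\|^2$ for some $M$. For $\kappa\ge M+1$,
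\[
\Pi_df(u)+\kappa\|v\|^2\ge f(x)+\|v\|^2\quad\text{on }B,
\]
with equality when $v=0$. This proves the equivalence.

After adding a variable for each monomial up to a sufficient degree, a compact real algebraic set is homeomorphic to a set $Z(q_1,\dots,q_k)$ with $\deg q_j\le2$. Take $f=\sum_jq_j^2$ and $d=4$, and let the interior of $B$ contain the balanced copy of $Z(f)$. This copy is open and closed in $Z(\Pi_4f+\kappa\|v\|^2)$, so it is a union of components. Now apply Eq.~\eqref{eq:homeo}. $\square$

\subsection{Proof of Theorem~\ref{thm:rate}}

We use two observations about wells. First, \emph{every well $K$ of $f$ contains a compact component of $Z(f)$}. Indeed, a segment in $K$ from a point with $f\le0$ to $\p K$ contains a zero, and the component of that zero cannot meet $\p K$. Second, if $f$ is a polynomial and $\{f\le0\}$ has $r$ compact components, then small closed neighborhoods of them are $r$ disjoint wells.

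The first lemma says that a strong penalty preserves wells.

\begin{lemma}\label{lem:tube}
Let $F(x,v)$ and $R(x,v)$ be continuous, and let $K_1,\dots,K_r$ be disjoint wells of $F(\cdot,0)$. Suppose there is $\rho_0>0$ such that, for $x\in\bigcup_aK_a$, we have $R(x,0)=0$ and $R(x,v)>0$ for $0<\|v\|\le\rho_0$. Then $b_0(Z(F+\kappa R))\ge r$ for all sufficiently large $\kappa$.
\end{lemma}

\textit{Proof}. By compactness, there is a closed ball $D=\{\|v\|\le\rho\}$ with $0<\rho\le\rho_0$ such that $F>0$ on every $\p K_a\times D$. On these sets, $F+\kappa R>0$ for all $\kappa\ge0$. On $K_a\times\p D$, the function $R$ has a positive minimum, so $F+\kappa R>0$ there for large $\kappa$. Finally, $F+\kappa R=F$ on $K_a\times\{0\}$. The sets $K_a\times D$ are thus disjoint wells of $F+\kappa R$. $\square$

The second lemma replaces polarization by a cheaper redundancy.

\begin{lemma}\label{lem:span}
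Let $N=m+d-1$, and let $\Lambda:\R^m\to\R^N$ have coordinates $\lambda_j(x)=\sum_{i=1}^mj^{i-1}x_i$. Every polynomial of degree at most $d$ on $\R^m$ equals $F\circ\Lambda$ for some multi-affine $F$ of degree at most $d$.
\end{lemma}

\textit{Proof}. By the Vandermonde determinant, any $m$ of the $\lambda_j$ span all linear forms. It thus suffices to treat a product of at most $d$ of them. If a factor is repeated, at most $d-1$ distinct forms occur, so at least $m$ do not occur. Write one copy of the repeated factor as a combination of the absent forms. Each resulting product has the same degree and one more distinct factor. Continue until no factor is repeated. $\square$

Let $w_d(m)$ be the largest number of disjoint wells of a polynomial of degree at most $d$ in $m$ variables. It is at most $h_d(m)$. The third lemma gives a reverse inequality.

\begin{lemma}\label{lem:wells}
For $d\ge4$ and $m\ge1$, we have $w_d(m)\ge\lfloor d/2\rfloor^m$ and $h_d(m)\le4m\,w_d(m)$.
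\end{lemma}

\textit{Proof}. Let $k=\lfloor d/2\rfloor\ge2$ and $p(z)=\prod_{j=1}^k(z-j)^2$. The intervals $I_j=[j-\frac13,j+\frac13]$ are disjoint wells of $p$. If $K$ is a well of $f$, then $K\times I_j$ is a well of $f(x)+\kappa p(z)$ for large $\kappa$. Hence $w_d(1)\ge k$ and
\begin{equation}\label{eq:double}
w_d(m)\ge k\,w_d(m-1)\qquad(m\ge2),
\end{equation}
which gives the first claim.

We prove the second claim by induction, starting from $h_d(1)=d\le4k$. Let $m\ge2$, and let $f$ have degree at most $d$.

\emph{Compact components.} Suppose $Z(f)$ has $c$ of them. Surround them by disjoint compact neighborhoods on whose boundaries $f\ne0$. Choose $\epsilon>0$ smaller than $|f|$ on these boundaries, with $\pm\epsilon$ regular values of $f$. The neighborhoods are wells of $f^2-\epsilon^2$. So, for $g=f-\epsilon$ or $g=f+\epsilon$, the smooth hypersurface $Z(g)$ has at least $c/2$ compact components.

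By the Jordan--Brouwer theorem, each such component $S$ has a bounded inside. Let $\Omega_S$ be the component of $\{g\ne0\}$ adjacent to $S$ from the inside. Distinct $S$ give distinct $\Omega_S$, since otherwise two of the hypersurfaces would each lie inside the other. After changing the sign of $g$ if necessary, $g<0$ on at least $c/4$ of the sets $\Omega_S$. Because $0$ is a regular value, their closures are distinct compact components of $\{g\le0\}$. Thus $c\le4w_d(m)$.

\emph{Unbounded components.} Choose a limiting direction at infinity for each of them, and a linear form $\lambda$ that vanishes on none of these finitely many directions. Then $\lambda$ maps each unbounded component onto an unbounded interval. For large $T$, each one meets $\{\lambda=T\}$ or $\{\lambda=-T\}$. Their number is therefore at most $2h_d(m-1)$.

By induction and Eq.~\eqref{eq:double},
\[
h_d(m)\le4w_d(m)+8(m-1)w_d(m-1)\le4m\,w_d(m).\qquad\square
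\]

We can now prove the theorem. Put $m=n-d$, take $f$ with $w_d(m)$ disjoint wells, and let $F$ be given by Lemma~\ref{lem:span}. Write $u\in\R^{n-1}$ as $u=\Lambda x+v$, with $v$ orthogonal to the image of $\Lambda$. Then $R=\|v\|^2$ is a quadratic form in $u$. By Lemma~\ref{lem:tube} and Eq.~\eqref{eq:homeo}, the pair in Eq.~\eqref{eq:pair} defines at least $w_d(m)$ components in $\R^n$ for large $\kappa$. Lemma~\ref{lem:wells} gives both lower bounds. For the upper bound, $\deg P\le1$ implies that $Z(P)$ is empty or an affine subspace, and we restrict $Q$ to it. $\square$

\subsection{Proof of Theorem~\ref{thm:cubic}}

\textbf{Transferring wells}. Write $\Pi=\Pi_3$. In the coordinates of Eq.~\eqref{eq:coord}, put $r_i=\sum_jv_{ij}^2$ and $\pi_i=v_{i1}v_{i2}v_{i3}$. Direct expansion gives
\[
\Pi x_i=x_i,\qquad \Pi x_i^2=x_i^2-\tfrac16r_i,\qquad \Pi x_i^3=x_i^3-\tfrac12x_ir_i+\pi_i.
\]
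A monomial of degree at most three has at most one repeated variable. Hence every $g$ of degree at most three satisfies
\begin{equation}\label{eq:polar}
\Pi g=g(x)-\frac1{12}\sum_ir_i\,\p_i^2g(x)+\frac16\sum_i\pi_i\,\p_i^3g.
\end{equation}

Let $x=(x_0,y)$ with $y=(x_1,\dots,x_m)$, and define
\[
p=x_0+A\sum_{i=1}^mx_i-q(y),\qquad c=C\Big(y,\ x_0+A\sum_{i=1}^mx_i\Big),\qquad \ell=\sum_{i=0}^mx_i.
\]
The derivatives $\p_ip$ depend only on $y$. Choose the constant $A$ so large that $\p_ip\ge1$ on all the wells, for $0\le i\le m$. Set
\begin{equation}\label{eq:pair2}
P=\Pi p,\qquad Q=\Pi c-6\kappa\,\Pi(\ell p).
\end{equation}
These are multi-affine polynomials in $3m+3$ variables, of degrees at most two and three.

By Eq.~\eqref{eq:polar}, $P$ is $x_0$ plus a polynomial in $(y,v)$. So $Z(P)$ is a graph with coordinates $(y,v)$. Let $F(y,v)$ be the restriction of $\Pi c$ to this graph. At $v=0$, the equation $P=0$ reads $p=0$, and therefore $F(y,0)=f(y)$.

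Since $\p_i^2(\ell p)=\ell\,\p_i^2p+2\p_ip$ and $\p_i^3(\ell p)=3\p_i^2p$, Eq.~\eqref{eq:polar} also gives
\[
-6\,\Pi(\ell p)=-6\ell P+R,\qquad R(y,v)=\sum_{i=0}^m\big(r_i\,\p_ip-3\pi_i\,\p_i^2p\big).
\]
Thus $Q=F+\kappa R$ on $Z(P)$. For $y$ in the wells, $R\ge\|v\|^2-M\|v\|^3$ with a constant $M$, and $R(y,0)=0$. Lemma~\ref{lem:tube} yields $b_0(Z(P,Q))\ge r$ for large $\kappa$.

\textbf{Finding exponentially many wells}. We use the case $p=3$ of \cite[Theorem 2.5]{abc}. Let $H(z)=N^{-1}\sum_{i,j,k}J_{ijk}z_iz_jz_k$, with independent standard Gaussians $J_{ijk}$, on the sphere $\|z\|^2=N$ in $\R^N$. It is almost surely a Morse function. Let $\mathrm{Crt}_k(\tau)$ be the number of its critical points of index $k$ with value below $N\tau$, and let $E=\sqrt{8/3}$. The cited theorem states that, for fixed $k$ and $\tau\le-E$,
\[
\lim_{N\to\infty}\frac1N\log\mathbb E\,\mathrm{Crt}_k(\tau)=\Theta_k(\tau):=\frac{\log2}2-\frac{\tau^2}8-\frac{2(k+1)}{E^2}\int_\tau^{-E}\sqrt{s^2-E^2}\,ds.
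\]
Now $\Theta_0(-E)=\frac12\log2-\frac13>0.0132$. Fix $\tau$ slightly below $-E$, so that $\Theta_0(\tau)>0.013$ and $\Theta_0(\tau)>\Theta_1(\tau)$. For large $N$, the expectation of $\mathrm{Crt}_0(\tau)-\mathrm{Crt}_1(\tau)$ exceeds $e^{0.013N}$. Choose a Morse realization for which the difference is at least this large.

As the level rises, each critical point of index $0$ creates a component of the sublevel set. Each one of index $1$ reduces the number of components by at most one, and higher indices leave it unchanged. After rescaling, we obtain a cubic form $H$ and a level $a<0$ such that $\{H\le a\}$ has at least $e^{0.013N}$ components on the unit sphere.

Since $H$ is odd, this set misses a point, which we rotate to the north pole. Stereographic projection identifies the set with the compact set $\{f\le0\}\subset\R^{N-1}$, where
\[
f(y)=C(y,\|y\|^2),\qquad C(y,z)=H(2y,z-1)-a(z+1)^3.
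\]
So $f$ has at least $e^{0.013N}$ disjoint wells. Apply the first part with $m=N-1$. $\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose $d_1+d_2\ge5$. Then either $d_2\ge4$, or $d_1\ge2$ and $d_2=3$. The lower bound follows from Theorems~\ref{thm:rate} and \ref{thm:cubic}, monotonicity, and $0.013/3>1/250$.

For the upper bound, we need two lemmas about arbitrary cubics.

\begin{lemma}\label{lem:proj}
For every real cubic form $\Phi$ in $m+1$ variables, $b_0(\RP^m\setminus Z(\Phi))\le4$.
\end{lemma}

\textit{Proof}. This is clear if $m\le1$ or $\Phi=0$. If $\Phi$ is reducible over $\mathbb C$, it has a real linear factor. The complement is then $\{g\ne0\}\subset\R^m$ for some $g$ of degree at most two. By the normal forms of quadrics, each of $\{g>0\}$ and $\{g<0\}$ has at most two components.

Suppose $\Phi$ is irreducible over $\mathbb C$ and the complement has at least three components. Choose a point in each of three of them. Components are open, so by Bertini's theorem we may assume that the points span a plane on which $\Phi$ is an irreducible cubic. The real locus of an irreducible plane cubic is a one-sided circle, possibly together with one oval, one loop, or one isolated point. Its complement has at most two components, a contradiction. $\square$

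\begin{lemma}\label{lem:aff}
Let $g,a$ be polynomials on $\R^m$ with $\deg g\le3$ and $\deg a\le1$. Then $b_0(Z(g)\setminus Z(a))\le16$.
\end{lemma}

\textit{Proof}. We may assume that neither polynomial is zero. We use two standard facts about smooth hypersurfaces that are closed subsets of a manifold. Removing $k$ disjoint connected ones increases $b_0$ by at most $k$. If the manifold is an open convex set, the increase is exactly $k$.

Let $\Phi=x_0^3g(x/x_0)$. The set $\{g\ne0\}$ is obtained from $\RP^m\setminus Z(\Phi)$ by removing its intersection with the hyperplane at infinity. By Lemma~\ref{lem:proj}, applied to both sets, $b_0(\{g\ne0\})\le8$. If $Z(a)$ is nonempty, the same bound holds for the restriction of $g$ to $Z(a)$. Hence $b_0(\{g\ne0,\ a\ne0\})\le16$.

Let $\Omega$ be a component of $\{a\ne0\}$. It is open and convex. On the line through two points where $g$ and $\nabla g$ vanish, $g$ has two double roots and so vanishes identically. All such points in $\Omega$ therefore lie in one component of $Z(g)\cap\Omega$. If $k$ components contain no such point, they are smooth hypersurfaces and cut $\Omega$ into $k+1$ open pieces, each of which meets $\{g\ne0\}$. Thus
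\[
b_0(Z(g)\cap\Omega)\le k+1\le b_0(\Omega\setminus Z(g)).
\]
Summing over $\Omega$ proves the lemma. $\square$

Now let $d_1+d_2\le4$. If $\deg P\le1$, restrict $Q$ to $Z(P)$ and apply Lemma~\ref{lem:aff} with $a=1$. Otherwise $\deg P=2$ and $\deg Q\le2$.

Fix a variable $x_i$ and write $P=x_ia+b$ and $Q=x_ia'+b'$, with $a,b,a',b'$ free of $x_i$. Solving $P=0$ for $x_i$ gives
\[
Z(P,Q)\cap\{\p_iP\ne0\}\ \cong\ Z(ab'-a'b)\setminus Z(a).
\]
By Lemma~\ref{lem:aff}, this set has at most $16$ components. The same is true with $\p_iQ$ in place of $\p_iP$.

We may assume that $x_1x_2$ occurs in $P$. We claim that $\p_1P$, $\p_2P$ and $\p_2Q$ cannot all vanish identically on a component of $Z(P,Q)$. If they did, the component would contain a line in the $x_2$ direction, because $P$ and $Q$ are affine in $x_2$. Along this line, $\p_1P$ has the nonzero slope $\p_1\p_2P$, a contradiction. Every component therefore meets one of three subsets of $Z(P,Q)$, each having at most $16$ components. This gives the bound $48$. $\square$

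\subsection{Proof of Theorem~\ref{thm:betti}}

Let $(P,Q)$ be a pair from Eq.~\eqref{eq:pair} or Eq.~\eqref{eq:pair2} with $Z(P,Q)\neq\emptyset$. In both cases there is a vector $e$ with $P(z+\tau e)=P(z)+\tau$ for all $z$ and $\tau$. In the first case, $e$ increases $t$. In the second, it increases all three copies of $x_0$. In particular, $\{P>0\}$ and $\{P<0\}$ are connected.

Let $G=sP+Q$ and $X_\pm=Z(G)\cap\{\pm P\ge0\}$. Then $X_\pm$ is the union of $Z(P,Q)\times\R$ and the graph of $-Q/P$ over $\{\pm P>0\}$. For $z\in Z(P,Q)$, the curve
\[
\tau\mapsto\big(z+\tau e,\ -Q(z+\tau e)/\tau\big)
\]
extends continuously to $\tau=0$. It joins the line $\{z\}\times\R$ to both graphs. Hence $X_+$ and $X_-$ are connected. They are closed semialgebraic sets with intersection $Z(P,Q)\times\R$, so the Mayer--Vietoris sequence gives
\[
b_1(Z(G))\ge b_0(Z(P,Q))-1.
\]
The polynomial $G$ is multi-affine of degree at most $\max(\deg P+1,\deg Q)$. Apply the inequality to the pairs constructed for Theorems~\ref{thm:cubic} and \ref{thm:rate}, adding unused variables where needed. $\square$

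\subsection{Proof of Theorem~\ref{thm:hard}}

A real form $g$ is \emph{hyperbolic} with respect to $e$ if $g(e)\ne0$ and $\tau\mapsto g(z+\tau e)$ has only real roots for every real $z$. We use three classical results.
\begin{itemize}
\item (G\aa rding \cite{garding}.) If $g$ is hyperbolic with respect to $e$, then the component of $\{g\ne0\}$ containing $e$ is a convex cone, and $g$ is hyperbolic with respect to each of its points.
\item (Grace--Walsh--Szeg\H{o}; see \cite{cosw}.) If a polynomial has no zero with all coordinates in the open upper half-plane, then neither does its polarization.
\item (Motzkin--Straus \cite{ms}.) For a graph with edge set $\mathcal E$ and clique number $\omega$, the maximum of $\sum_{ij\in\mathcal E}z_iz_j$ over the probability simplex is $\frac12(1-1/\omega)$.
\end{itemize}

\textbf{The reduction}. Given a graph and an integer $k\ge2$, it is NP-hard to decide whether $\omega>k$. Let $y=(x,w)\in\R^m$ consist of a variable $x_i$ for each vertex and a variable $w_{ij}$ for each edge. Put $\theta=\frac2{27}(1-1/k)$ and
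\[
a(y)=\|x\|^2+\theta\|w\|^2,\qquad q(y)=\sum_{ij\in\mathcal E}w_{ij}x_ix_j,\qquad g(t,y)=t^3-3a(y)t+2q(y).
\]
By Cauchy--Schwarz in $w$ and the Motzkin--Straus theorem,
\begin{equation}\label{eq:clique}
\max_{a(y)=1}q(y)^2=\frac{1-1/\omega}{2\theta}\max_{0\le s\le1}s^2(1-s)=\frac{1-1/\omega}{1-1/k}.
\end{equation}
Let $\delta_1,\dots,\delta_m$ be the standard basis of $\R^m$, with $\delta_1$ belonging to a vertex. Express $g$ in the basis $e_0=(1,0)$, $e_i=(1,\delta_i/3)$, and let $G=\Pi_3g$ in these coordinates. This is a multi-affine cubic form with rational coefficients, computable in polynomial time. We identify the domain of $g$ with the subspace of balanced points.

By homogeneity, $\{G>0\}\cong Z(G-1)\times(0,\infty)$. It therefore suffices to show that $\{G>0\}$ is connected if and only if $\omega>k$.

\textbf{The case $\omega\le k$}. By Eq.~\eqref{eq:clique}, $q^2\le a^3$. So $g$ has nonnegative discriminant in $t$ and is hyperbolic with respect to $e_0$. Moreover,
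\[
g\ge(t-2\sqrt a)(t+\sqrt a)^2,
\]
so the cone of $g$ contains the convex set $\{t>2\sqrt a\}$. It thus contains every $e_i$, and hence the open positive orthant of our coordinates. By G\aa rding's theorem, $g$ has no zero with all coordinates in the open upper half-plane. The same then holds for $G$, which is therefore hyperbolic with respect to the all-ones vector.

The cone of $G$ is a convex component of $\{G>0\}$. It contains the cone of $g$, and in particular $e_0$. The balanced point $(-1,\delta_1)$ has $G=2$, but its midpoint with $e_0$ is $(0,\delta_1/2)$, where $G=0$. This point is therefore outside the cone, and $\{G>0\}$ is disconnected.

\textbf{The case $\omega>k$}. Let $u,u'$ be two of the copies of the $e_0$ coordinate, and let $z$ collect all the other variables of $G$. Write
\[
G=uu'\ell(z)+uA(z)+u'A'(z)+B(z),\qquad \Delta(z)=AA'-\ell B=\p_uG\,\p_{u'}G-G\,\p_u\p_{u'}G.
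\]
Here $\ell$ is a linear form, and the quartic form $\Delta$ is the Rayleigh difference studied in \cite{branden}. At balanced points, symmetry gives $\p_uG=\p_{u'}G=\frac13\p_tg=t^2-a$ and $\ell=\frac16\p_t^2g=t$. Consequently, at these points,
\[
\Delta=at^2+a^2-2tq.
\]
By Eq.~\eqref{eq:clique} and the oddness of $q$, some $y^*$ has $a=1$ and $q>1$. Then $\Delta<0$ at $(1,y^*)$ and $\Delta>0$ at $(0,y^*)$. Since $\Delta$ is even and continuous, it takes both signs on each of the half-spaces $\{\ell>0\}$ and $\{\ell<0\}$.

Fix a sign $\varepsilon=\pm1$. Over $\{\varepsilon\ell>0\}$, use the coordinates $U=u\ell+A'$ and $U'=\varepsilon(u'\ell+A)$. Since $\varepsilon\ell G=UU'-\varepsilon\Delta$, the condition $G>0$ becomes
\[
UU'>\varepsilon\Delta(z).
\]
For fixed $z$, this planar set is star-shaped about the origin if $\varepsilon\Delta(z)<0$, and otherwise consists of two convex pieces. In either case, each of its components contains one of the two points $U=U'=\pm\sqrt{1+|\Delta(z)|}$. As $z$ ranges over the half-space, these points form two connected sheets. The sheets are joined over any $z$ with $\varepsilon\Delta(z)<0$. Hence $\{G>0,\ \varepsilon\ell>0\}$ is connected.

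At the balanced point $(0,y^*)$, we have $\ell=0$ and $G=2q>0$. A small ball around this point joins the two halves. Every component of the open set $\{G>0\}$ meets $\{\ell\ne0\}$, so $\{G>0\}$ is connected. $\square$

\end{document}
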